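# When the Central Limit Theorem for Empirical Processes Needs No Local Condition

Claude

*Autonomous unpublished manuscript*

**Summary.** We find all compact metric spaces $(T,\rho)$ with the following property: a class of functions indexed by a countable dense subset of $T$, with $L_2$-distances dominated by $\rho$, satisfies the CLT and the LIL as soon as its envelope satisfies the conditions necessary for them. These are the spaces with a finite stratification whose strata can be connected, at polynomial cost, by electrical networks of bounded resistance. On such spaces the CLT extends to martingale arrays. On every other compact metric space the law of large numbers already fails for a uniformly bounded class.

## 1. Introduction

Let $X_1,X_2,\dots$ be the coordinates of a product probability space $(S,\mathscr S,P)^{\mathbb N}$, and let $P_n$ be the empirical measure of the first $n$ of them. Consider a countable class $\mathscr F\subset\mathscr L_2(P)$ with bounded means and with an everywhere finite envelope $F=\sup_{f\in\mathscr F}|f|$. Put $Lx=1\vee\ln x$ and $a_n=(n\,LLn)^{1/2}$. We write $\mathscr F\in\mathrm{CLT}(P)$ when $n^{1/2}(P_n-P)$ converges weakly in $\ell^\infty(\mathscr F)$ to a Radon measure. We write $\mathscr F\in \mathrm{CLIL}(P)$, respectively $\mathrm{BLIL}(P)$, when the sequence $n(P_n-P)/a_n$ is a.s. relatively compact, respectively bounded. The CLT requires

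$$\lim_{x\to\infty}x^2P\{F>x\}=0,\tag{1.1}$$

and either form of the LIL requires

$$P(F^2/LLF)<\infty.\tag{1.2}$$

Andersen, Giné, Ossiander and Zinn (1988), cited below as AGOZ, proved that (1.1) suffices for the CLT in the presence of a pseudo-distance $\rho$ which is dominated by that of a bounded, uniformly continuous Gaussian process and which controls $\mathscr F$ in two ways:

$$P(f-g)^2\le\rho(f,g)^2,\tag{1.3}$$

$$\sup_{x>0}x^2P\Big\{\sup_{g:\,\rho(f,g)\le\varepsilon}|f-g|>x\Big\}\le\varepsilon^2.\tag{1.4}$$

They also proved a corresponding LIL. Condition (1.3) concerns two functions at a time, whereas the *local condition* (1.4) concerns all the functions in a ball at once. In this article we ask: **for which $\rho$ can the local condition be deleted?**

Two kinds of positive answers are known. First, $\rho$ may be so small that (1.3) bounds the supremum of any process with these increments, and hence that of the normalized sums. Hahn (1977) determined the moduli on $[0,1]$ for which (1.3) alone gives the CLT. In general spaces one has Pisier's (1980) entropy condition and the majorizing measure condition of Talagrand (1990) and Bednorz (2006). Second, Durst and Dudley (1980) showed that a sequence of sets $C_k$ satisfies the CLT if $\sum P(C_k)^r<\infty$ for some $r$. This is a different phenomenon, since the bracketing numbers may be infinite.

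In the negative direction there are the examples of Hahn (1977) and Rhee (1986). More recently Blanchard, Cohen and Kontorovich (2024) showed, for classes of sets, that the covariance does not determine uniform convergence, and they found the best conditions expressible by covering numbers. We know of no characterization of the distances $\rho$ in question.

To state the answer, let $(T,\rho)$ be a compact metric space. A *network* is a finitely supported function $w:T\times T\to[0,\infty)$. Its energy form and its cost are

$$\mathscr E_w(g)=\sum_{s,t}w(s,t)(g(s)-g(t))^2,\qquad \Gamma(w)=\sum_{s,t}w(s,t)\rho(s,t)^2 .$$

Write $\operatorname{osc}_Ag=\sup_{s,t\in A}|g(s)-g(t)|$. The *cost* of a finite set $A\subset T$ is

$$\Gamma(A)=\inf\{\Gamma(w):(\operatorname{osc}_Ag)^2\le\mathscr E_w(g)\text{ for all }g:T\to\mathbb R\}.\tag{1.5}$$

Thus $\Gamma(A)$ is the least cost of a system of conductances under which any two points of $A$ are at effective resistance at most one. For infinite $A$ take the supremum over finite subsets.

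We call $T$ **stratified** if there are closed sets $\emptyset=T_0\subset T_1\subset\dots\subset T_m=T$ and constants $C,r\in(0,\infty)$ such that, with $\rho(t,\emptyset)=\infty$,

$$\Gamma(\{t\in T_j:\rho(t,T_{j-1})\ge\varepsilon\})\le C\varepsilon^{-r},\qquad 1\le j\le m,\quad 0<\varepsilon\le1.\tag{1.6}$$

Finally, a *$\rho$-class* is a class $\{f_t:t\in D\}$ as in the first paragraph, indexed by a countable dense set $D\subset T$ and such that $P(f_s-f_t)^2\le\rho(s,t)^2$. We prove the following alternative.

(A) *If $T$ is stratified, a $\rho$-class satisfies the CLT if and only if (1.1) holds, and the compact LIL if and only if (1.2) holds* (Theorems 4.3 and 5.1).

(B) *If $T$ is not stratified, there is a $\rho$-class bounded by $1$ such that $\mathbb E\|P_n-P\|_{\mathscr F}\ge1/16$ for every $n$* (Theorem 6.2).

The CLT in (A) extends to martingale arrays with convergent finite dimensional distributions and uniformly negligible summands, under the conditional form of (1.3) (Theorem 4.1).

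The entropy and majorizing measure conditions mentioned above imply $\Gamma(T)<\infty$, which is the case of one stratum. The theorem of Durst and Dudley uses two strata. No fixed number of strata is enough: in Example 6.6 the criterion is that a certain sequence be bounded by a tower of exponentials of finite height. Whenever $\Gamma(T)=\infty$, some bounded $\rho$-classes have infinite bracketing numbers, so (A) cannot be derived from (1.4) (Proposition 6.4). Note that the distances are dominated by $\rho$ and are not required to equal it; see Remark 6.7.

The proof of (A) uses no brackets. Each point of $T$ is joined to a finite set by at most $m$ links. Along a link, we bound the sum of the increments by the largest increment and by two consecutive elementary symmetric polynomials of the increments. These polynomials again satisfy an $L_2$ increment condition. On a ball of radius $\delta$ the constant in that condition is a high power of $\delta$, which pays for the polynomial cost in (1.6). For (B) we try to build a stratification by repeatedly passing to the centres of expensive balls. If this does not terminate, the nested balls allow each observation to be exploited at its own scale.

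Section 2 collects the lemmas and Section 3 proves the inequality behind (A). The CLT is in Section 4 and the LIL in Section 5. Section 6 contains the converse and further examples.

We use the following notation. By rescaling, $\operatorname{diam}T\le1$. Balls $B(t,\delta)$ are closed. $N(A,\delta)$ is the largest number of points of $A$ at mutual distances greater than $\delta$, and $N(\delta)=N(T,\delta)$. Every set contains a $\delta$-net of itself with at most $N(\delta)$ points. A process $Y$ is *$\kappa$-regular* if $\|Y(s)-Y(t)\|_2\le\kappa\rho(s,t)$ for all $s,t$. It is *simple* if it has finitely many paths, all continuous. A regular process on $D$ extends to $T$, each new value being an a.s. limit of old ones, and we use this extension without comment. In particular, adding countably many points to $D$ changes suprema only on a null set. The letters $\varepsilon_i$ denote independent random signs, independent of everything else, and the constant $C$ may change from line to line.

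## 2. Preliminaries

### (a) Networks and Increment Conditions

The first lemma is an instance of the duality between increment conditions and Sobolev-type inequalities, for which see Talagrand (1990) and Bednorz (2006). The use of conditional expectations to obtain continuous paths comes from the same papers.

**2.1. Lemma.** (a) *If $Y$ is $\kappa$-regular and $A$ is countable, then $\|\operatorname{osc}_AY\|_2\le\kappa\,\Gamma(A)^{1/2}$.*

(b) *Let $A$ be finite, $0<K<\Gamma(A)$ and $0<\eta<1$. There is a simple $K^{-1/2}$-regular process $U$ on $T$, with values in $[0,1]$, such that every path satisfies $\operatorname{osc}_AU\ge1-\eta$.*

*Consequently, for finite $A$,*

$$\Gamma(A)^{1/2}=\sup\{\|\operatorname{osc}_AY\|_2:Y\text{ is $1$-regular}\}.\tag{2.1}$$

*Proof.* Part (a) follows from $\mathbb E\,\mathscr E_w(Y)\le\kappa^2\Gamma(w)$ and monotone convergence.

For (b), let $\mathscr K=\{g\in[0,1]^T:\operatorname{osc}_Ag=1\}$, a compact set in the product topology. We claim that some Radon probability $\mu$ on $\mathscr K$ satisfies

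$$\int(g(s)-g(t))^2\,d\mu(g)\le\rho(s,t)^2/K\qquad\text{for all }s,t\in T.\tag{2.2}$$

By weak compactness it is enough to satisfy finitely many of these constraints. Suppose that this is impossible. The vectors formed by their left sides make up a compact convex set, and we separate it strictly from the set of vectors dominated by the right sides. This gives a network $w$ with $\Gamma(w)/K<\inf_{\mathscr K}\mathscr E_w$. Normalize $w$ so that the infimum is $1$.

If $g$ is not constant on $A$, truncate $(g-\min_Ag)/\operatorname{osc}_Ag$ at $0$ and $1$. The result lies in $\mathscr K$, and truncation does not increase energy. Hence $w$ is admissible in (1.5), although $\Gamma(w)<K<\Gamma(A)$. This proves the claim.

Now partition $\mathscr K$ into finitely many Borel sets on each of which every coordinate $g(a)$, $a\in A$, varies by at most $\eta/2$. Let $U(t)$ be the conditional expectation of $g(t)$ given this partition. Jensen's inequality and (2.2) show that $U$ is $K^{-1/2}$-regular. Its path on each atom of positive measure is therefore Lipschitz, and $\operatorname{osc}_AU\ge1-\eta$ by construction. □

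**2.2. Lemma.** (a) $\Gamma(A_1\cup\dots\cup A_N)^{1/2}\le2\sum_i(\Gamma(A_i)^{1/2}+1)$.

(b) *If $A$ is finite and $a^\nu\to a$ for each $a\in A$, then $\Gamma(A)\le\liminf_\nu\Gamma(\{a^\nu:a\in A\})$.*

(c) $N(A,\delta)\le1+8\delta^{-2}\Gamma(A)$.

(d) $\Gamma(A)^{1/2}\le C\int_0^1N(A,\delta)^{1/2}d\delta$, *with $C$ universal.*

*Proof.* We may assume that all sets are finite and use (2.1). For (a), fix $t_0\in T$ and $a_i\in A_i$. The oscillation of $Y$ on the union is at most $2\sum_i(\operatorname{osc}_{A_i}Y+|Y(a_i)-Y(t_0)|)$. For (b), moving the points changes the oscillation by at most $2\sum_a|Y(a)-Y(a^\nu)|$.

For (c), let $u_1,\dots,u_N\in A$, $N\ge2$, be more than $\delta$ apart. Choose $J$ uniformly in $\{1,\dots,N\}$ and put $Y(t)=(\delta/2-\rho(t,u_J))^+$. The $N$ possible paths have disjoint supports, so $Y$ is $(2/N)^{1/2}$-regular. Since $\operatorname{osc}_AY=\delta/2$, Lemma 2.1(a) gives $N\le8\delta^{-2}\Gamma(A)$.

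Part (d) is Pisier's (1980) bound for processes with $L_2$ increments. □

**2.3. Lemma.** *Under (1.6), $N(\delta)\le C\delta^{-r-2}$ for $0<\delta\le1$.*

*Proof.* Consider points of $T_j$ that are more than $4\delta$ apart. Those within $\delta$ of $T_{j-1}$ have nearest points in $T_{j-1}$ that are more than $2\delta$ apart. The others are counted by (1.6) and Lemma 2.2(c). Thus $N(T_j,4\delta)\le N(T_{j-1},2\delta)+C\delta^{-r-2}$, and we conclude by induction on $j$. □

Let $\phi_{u,\delta}(t)=1\wedge(2-\rho(t,u)/\delta)^+$. This function is $\delta^{-1}$-Lipschitz, equals $1$ on $B(u,\delta)$ and vanishes outside $B(u,2\delta)$.

**2.4. Lemma.** *Let $Y$ be a $\kappa$-Lipschitz map from $T$ to a seminormed space. Then $\phi_{u,\delta}\cdot(Y-Y(u))$ is $3\kappa$-Lipschitz and has norm at most $2\kappa\delta$ at each point. A finite sum of such maps, with possibly different $\kappa$-Lipschitz maps $Y$ and with disjoint balls $B(u,2\delta)$, is $6\kappa$-Lipschitz.*

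*Proof.* The bound on the norm is clear. In estimating the increment between $s$ and $t$ we may assume $t\in B(u,2\delta)$. With $\phi=\phi_{u,\delta}$, the increment is

$$\phi(s)(Y(s)-Y(t))+(\phi(s)-\phi(t))(Y(t)-Y(u)),$$

which has norm at most $3\kappa\rho(s,t)$. In a sum with disjoint balls, at most two terms contribute to a given increment. □

### (b) A Lemma on Symmetric Polynomials

For $x\in\mathbb R^n$ let $e_k(x)=\sum_{i_1<\dots<i_k}x_{i_1}\cdots x_{i_k}$, which is $0$ if $k>n$. Gopalan and Yehudayoff (2020) showed that two consecutive $e_k$ control those of higher degree. We need to control the one of degree one, at the price of the largest coordinate. The proof uses the familiar approximation of $e_k$ by a Hermite polynomial (see, e.g., Rubin and Vitale 1980).

**2.5. Lemma.** *For each $k\ge1$ there is $C_k$ such that, for all $n$ and all $x\in\mathbb R^n$,*

$$\Big|\sum_ix_i\Big|\le C_k\Big(\max_i|x_i|+|e_k(x)|^{1/k}+|e_{k+1}(x)|^{1/(k+1)}\Big).$$

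*Proof.* Let $p_j=\sum_ix_i^j$ and $M=\max_i|x_i|$. By homogeneity assume $|p_1|+p_2^{1/2}=1$. Then $M\le1$ and $|p_j|\le M$ for $j\ge3$. Newton's identities

$$je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}\,p_i$$

express $e_j$ as a polynomial in $p_1,\dots,p_j$ that does not depend on $n$. Setting $p_3=p_4=\dots=0$ in this polynomial, we get

$$|e_j(x)-h_j(p_1,p_2)|\le C_j'M,$$

where $h_0=1$, $h_1(a,v)=a$ and $jh_j=ah_{j-1}-vh_{j-2}$.

The polynomials $h_k$ and $h_{k+1}$ have no common zero on the compact set $\{v\ge0,\ |a|+v^{1/2}=1\}$. Indeed, if $v>0$, running the recursion backwards from a common zero gives $h_0=0$. If $v=0$, then $h_k=a^k/k!\ne0$. Hence $|e_k(x)|+|e_{k+1}(x)|+M$ is bounded below by a positive constant depending only on $k$. Since $|p_1|\le1$, the lemma follows. □

## 3. The Basic Inequality

Fix a filtration $(\mathscr A_i)_{0\le i\le n}$. For a martingale difference sequence $y=(y_i)_{i\le n}$ put

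$$[y]=\Big\|\sum_i\mathbb E(y_i^2\mid\mathscr A_{i-1})\Big\|_\infty^{1/2}.$$

This is a seminorm on the sequences for which it is finite.

**3.1. Theorem.** *Let $T$ be stratified. There are a constant $C$ and maps $\pi_q:T\to T$, $q\ge0$, with finite range and with $\rho(t,\pi_qt)\le C2^{-q}$, all depending only on $(T,\rho)$, for which the following holds. Let $D\subset T$ be countable and dense, and let $\xi(t)=(\xi_i(t))_{i\le n}$, $t\in D$, be martingale difference sequences such that*

$$[\xi(s)-\xi(t)]\le\rho(s,t),\qquad s,t\in D.\tag{3.1}$$

*Put $\Xi=\sum_i\xi_i$ and $M=\max_i\operatorname{osc}_D\xi_i$. Then there are random variables $R_q\ge0$ with*

$$\sup_{t\in D}|\Xi(t)-\Xi(\pi_qt)|\le CM+R_q\quad\text{a.s.},\qquad \mathbb ER_q\le C2^{-q/2}.\tag{3.2}$$

No integrability of $M$ is assumed. We first estimate iterated sums.

**3.2. Lemma.** *For martingale difference sequences $y^1,\dots,y^k$ with finite seminorms, the sum*

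$$I(y^1,\dots,y^k)=\sum_{i_1<\dots<i_k}y^1_{i_1}\cdots y^k_{i_k}$$

*satisfies $\|I(y^1,\dots,y^k)\|_2\le2^{k-1}[y^1]\cdots[y^k]$.*

*Proof.* Put $I^0_j=1$ and $I^a_j=\sum_{i\le j}I^{a-1}_{i-1}y^a_i$. By induction on $a\ge1$, each $(I^a_j)_j$ is a square integrable martingale and

$$\mathbb E(I^a_n)^2=\mathbb E\sum_i(I^{a-1}_{i-1})^2\,\mathbb E((y^a_i)^2\mid\mathscr A_{i-1})\le[y^a]^2\,\mathbb E\max_j(I^{a-1}_j)^2 .$$

For $a\ge2$, Doob's inequality bounds the last expectation by $4\mathbb E(I^{a-1}_n)^2$. □

*Proof of Theorem 3.1.* The martingale property and (3.1) pass to the extension of $\xi$ to $T$. Let $T_j$, $m$ and $r$ be as in (1.6). For $l\ge0$ put

$$A_{j,l}=\{t\in T_j:\rho(t,T_{j-1})\ge2^{-l}\}.$$

Choose a $2^{-l}$-net $Q_{j,l}\subset T_j$ with at most $N(2^{-l})$ points, and let $Q_l=\bigcup_jQ_{j,l}$. By Lemma 2.3, $\#Q_l\le C2^{l(r+2)}$. We may assume that $D$ contains every $Q_l$. A *link of level $l$* is a pair $(t,u)$ with

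$$t\in\bigcup_jA_{j,l},\qquad u\in Q_l,\qquad\rho(t,u)\le3\cdot2^{-l}.$$

*Construction of $\pi_q$.* Given $t$, take the least $j$ with $t\in T_j$. Since $T_{j-1}$ is closed, $d=\rho(t,T_{j-1})>0$.

If $d\ge2^{-q}$, move to a point of $Q_{j,q}$ within $2^{-q}$ of $t$, and stop. Otherwise take $l>q$ with $2^{-l}\le d<2^{1-l}$, move to a point $u\in Q_{j-1,l}$ with $\rho(t,u)\le3\cdot2^{-l}$, and start again from $u$.

Each move is a link of level at least $q$. The index $j$ decreases at each repetition, and $d=\infty$ when $j=1$. So after at most $m$ moves we stop at a point $\pi_qt\in Q_q$, and $\rho(t,\pi_qt)\le3m2^{-q}$.

*Estimation on one ball.* Fix an integer $k\ge2r+4$. Fix also $j$, $l$ and $u\in Q_l$, and put $\delta=3\cdot2^{-l}$. For $t\in T$ define

$$z(t)=\phi_{u,\delta}(t)(\xi(t)-\xi(u)),\qquad W(t)=e_k(z(t)).$$

Lemma 2.4 gives $[z(t)]\le2\delta$ and $[z(s)-z(t)]\le3\rho(s,t)$. By multilinearity, $W(s)-W(t)$ is the sum of the $k$ terms

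$$I\big(z(s),\dots,z(s),\,z(s)-z(t),\,z(t),\dots,z(t)\big).$$

Lemma 3.2 therefore shows that $W$ is $3k(4\delta)^{k-1}$-regular and that $\|W(t)\|_2\le(4\delta)^k$.

On the set $A=D\cap A_{j,l}\cap B(u,\delta)$ we have $W(t)=e_k(\xi(t)-\xi(u))$. By Lemma 2.1(a) and (1.6),

$$\mathbb E\sup_{t\in A}e_k(\xi(t)-\xi(u))^2\le C\delta^{2k-2}(\delta^2+\Gamma(A))\le C2^{-l(2k-2-r)}.\tag{3.3}$$

*Summation over the links.* Let $V_k$ be the supremum of $|e_k(\xi(t)-\xi(u))|$ over all links $(t,u)$ of level at least $q$ with $t\in D$. Summing (3.3) over $j$, $u$ and $l$ gives

$$\mathbb EV_k^2\le C\sum_{l\ge q}2^{-l(2k-4-2r)}\le C2^{-qk}.$$

Hence $\mathbb EV_k^{1/k}\le C2^{-q/2}$, and the same holds with $k+1$ in place of $k$. Lemma 2.5, applied to each of the links from $t$ to $\pi_qt$, yields

$$|\Xi(t)-\Xi(\pi_qt)|\le mC_k\big(M+V_k^{1/k}+V_{k+1}^{1/(k+1)}\big).$$

This proves (3.2). □

## 4. The Central Limit Theorem

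### (a) Martingale Arrays

**4.1. Theorem.** *Let $T$ be stratified and let $D\subset T$ be countable and dense. For each $n$ let $\xi_{n1},\dots,\xi_{nn}$ be processes on $D$ with bounded paths which, for every $t$, are martingale differences for a filtration $(\mathscr A_{ni})_i$. Put $\Xi_n=\sum_i\xi_{ni}$ and assume:*

(i) *the finite dimensional distributions of $\Xi_n$ converge;*

(ii) $\max_i\operatorname{osc}_D\xi_{ni}\to0$ *in probability;*

(iii) $\sum_i\mathbb E((\xi_{ni}(s)-\xi_{ni}(t))^2\mid\mathscr A_{n,i-1})\le\rho(s,t)^2$ *a.s., for all $n$ and all $s,t\in D$.*

*Then $\Xi_n$ converges weakly in $\ell^\infty(D)$ to a Radon measure.*

*Proof.* By Theorem 3.1 and (ii), for every $\varepsilon>0$,

$$\limsup_n\Pr\Big\{\sup_{t\in D}|\Xi_n(t)-\Xi_n(\pi_qt)|>\varepsilon\Big\}\le C2^{-q/2}/\varepsilon .$$

Thus the level sets of $\pi_q$, for $q$ large, form a finite partition of $D$ on whose cells $\Xi_n$ has asymptotically small oscillation in probability. Together with (i), this is the standard criterion for weak convergence to a Radon measure (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6). □

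**4.2. Remark.** Let $X_{ni}$, $i\le n$, be independent with laws $P_{ni}$. Suppose that

$$\sum_iP_{ni}(f_s-f_t)^2\le b_n^2\rho(s,t)^2\qquad\text{and}\qquad\sum_iP_{ni}\{F>xb_n\}\to0\ \text{ for all }x>0.$$

Then $\xi_{ni}(t)=(f_t(X_{ni})-P_{ni}f_t)/b_n$ satisfies (iii). It also satisfies (ii), because

$$b_n^{-1}P_{ni}|f_s-f_t|\le2x+P_{ni}\{F>xb_n\}^{1/2}.$$

So, for countable classes on stratified spaces, Theorem 4.1 of AGOZ is true without its hypothesis (iv).

### (b) I.I.D. Observations

**4.3. Theorem.** *If $T$ is stratified, a $\rho$-class belongs to $\mathrm{CLT}(P)$ if and only if (1.1) holds.*

*Proof.* The necessity of (1.1) is classical; see AGOZ, Sect. 2(b). For sufficiency apply Theorem 4.1 and Remark 4.2 with $P_{ni}=P$ and $b_n=n^{1/2}$. Condition (i) is the finite dimensional CLT. □

**4.4. Corollary.** *Let $T$ be stratified, and let $X$ be a centered, square integrable, sample continuous and $1$-regular process on $T$. Then $X$ satisfies the CLT in $C(T)$ if and only if $x^2\Pr\{\|X\|_\infty>x\}\to0$.*

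*Proof.* Apply Theorem 4.3 to the evaluations at the points of $D$. Restriction to $D$ identifies $C(T)$ isometrically with a closed subspace of $\ell^\infty(D)$. □

**4.5. Example.** *Sequences.* Suppose that $\sum_k\|f_k\|_2^r<\infty$ for some $r$, and let $T=\{0\}\cup\{f_k\}\subset L_2(P)$. At most $C\varepsilon^{-r}$ points have norm at least $\varepsilon$. By Lemma 2.2(d), $T$ is stratified with $T_1=\{0\}$ and $T_2=T$. Hence $\{f_k\}\in\mathrm{CLT}(P)$ if and only if (1.1) holds. For indicators this is the result of Durst and Dudley (1980) quoted above.

**4.6. Example.** *Kolmogorov's condition with a singularity.* Let $X$ be centered and sample continuous on $[0,1]$, with $X(0)=0$. Suppose that for some $\alpha,\gamma>0$ and some $\beta,K<\infty$,

$$\mathbb EX(t)^2\le Kt^\gamma,\qquad\mathbb E(X(t)-X(s))^2\le Ks^{-\beta}(t-s)^{1+\alpha},\qquad0<s<t\le1 .$$

Let $T$ be the image of $[0,1]$ in $L_2$ and put $T_1=\{0\}$. The points of norm at least $\varepsilon$ have $t\ge(\varepsilon^2/K)^{1/\gamma}$. Their packing numbers are therefore at most $C\varepsilon^{-C}\delta^{-2/(1+\alpha)}$, and Lemma 2.2(d) gives (1.6). As in Corollary 4.4, $X$ satisfies the CLT in $C[0,1]$ if and only if $x^2\Pr\{\|X\|_\infty>x\}\to0$. No relation between $\alpha$, $\beta$ and $\gamma$ is needed.

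## 5. The Law of the Iterated Logarithm

We use the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $Z_1,\dots,Z_n$ be independent centered vectors with finite third moments in a separable Banach space. Suppose that $\sum_i\mathbb E\,y(Z_i)^2\le v$ for all $y$ in the dual unit ball. Then for $x>0$, with a universal constant $C$,

$$\Pr\Big\{\max_{k\le n}\Big\|\sum_{i\le k}Z_i\Big\|>2\mathbb E\Big\|\sum_{i\le n}Z_i\Big\|+x\Big\}\le e^{-x^2/(3v)}+Cx^{-3}\sum_i\mathbb E\|Z_i\|^3.\tag{5.1}$$

By monotone convergence from finite subsets, (5.1) also holds for the supremum norm over a countable set, with $v$ a bound for the sum of the variances at each coordinate.

**5.1. Theorem.** *If $T$ is stratified, then for a $\rho$-class $\mathscr F$ the statements $\mathscr F\in\mathrm{CLIL}(P)$, $\mathscr F\in\mathrm{BLIL}(P)$ and (1.2) are equivalent.*

*Proof.* The bounded LIL and the Borel–Cantelli lemma give $\sum_nP\{F>Ca_n\}<\infty$ for some $C$, which is equivalent to (1.2). It remains to derive the compact LIL from (1.2).

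That condition has the usual consequences

$$\sum_j2^jP\{F>a_{2^j}\}<\infty,\qquad\sum_j2^ja_{2^j}^{-3}P(F^3I_{F\le a_{2^j}})<\infty.\tag{5.2}$$

To see this, sum the series inside the integral; each sum is at most $C(1+F^2/LLF)$. Since $x/LLx$ is eventually increasing, (1.2) also gives

$$nP(FI_{F>\varepsilon a_n})=o(a_n)\qquad\text{for every }\varepsilon>0.\tag{5.3}$$

In particular $\mathbb E\max_{i\le n}F(X_i)=o(a_n)$.

Fix $q$ and put $h_t=f_t-f_{\pi_qt}$. Then $|h_t|\le2F$ a.s. and $\|h_t\|_2\le\sigma_q:=C2^{-q}$. For $n=2^j$ let

$$Z_i(t)=(h_tI_{F\le a_n})(X_i)-P(h_tI_{F\le a_n}),\qquad i\le n.$$

Theorem 3.1, applied to the centered variables $n^{-1/2}(f_tI_{F\le a_n})(X_i)$, gives

$$\mathbb E\Big\|\sum_{i\le n}Z_i\Big\|\le C\Big(\mathbb E\max_{i\le n}F(X_i)+n^{1/2}\Big)=o(a_n).$$

Use (5.1) with $v=n\sigma_q^2$ and $x=3\sigma_qa_n$. Its right side is at most

$$e^{-3LLn}+C\sigma_q^{-3}\,na_n^{-3}P(F^3I_{F\le a_n}),$$

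which is summable along $n=2^j$ by (5.2). The first part of (5.2) shows that, a.s. for large $j$, none of the first $2^j$ observations is truncated. The change of centering is $o(a_n)$ by (5.3). Since $a_{2n}\le2a_n$ for large $n$, we obtain

$$\limsup_n\,a_n^{-1}\sup_{t\in D}\Big|\sum_{i\le n}(h_t(X_i)-Ph_t)\Big|\le6\sigma_q\quad\text{a.s.}$$

The scalar LIL applies to each of the finitely many functions $f_{\pi_qt}$. Hence $n(P_n-P)/a_n$ eventually stays within $7\sigma_q$ of a bounded subset of a finite dimensional space. As $\sigma_q\to0$, the sequence is a.s. relatively compact. □

## 6. Necessity of the Stratification

### (a) The Converse

**6.1. Proposition.** *Suppose that $T$ is not stratified. For all $n\ge1$ and $0<\eta<1$ there is a simple $\eta$-regular process $Y$ with values in $[-1,1]$ such that $\sup_t\|Y(t)\|_2\le\eta$ and, for independent copies $Y_i$,*

$$\mathbb E\sup_{t\in T}\Big|\sum_{i\le n}\varepsilon_iY_i(t)\Big|\ge n/8.\tag{6.1}$$

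*Proof.* Assume first that $\sup_{\delta\le1}\delta^{2n}N(\delta)=\infty$. Choose $\delta\le1$ so that $N\beta^n\ge1$, where $N=N(\delta)$ and $\beta=(\eta\delta/4)^2$. Take points $u_1,\dots,u_N$ more than $\delta$ apart and independent Bernoulli variables $\zeta_a$ with mean $\beta$. Put

$$Y(t)=\sum_a\zeta_a(1-2\rho(t,u_a)/\delta)^+ .$$

The summands have disjoint supports, so $Y$ is $\eta$-regular, $0\le Y\le1$ and $\|Y(t)\|_2\le\eta$. Given the signs, the events

$$\{Y_i(u_a)=I_{\varepsilon_i=1}\text{ for all }i\le n\},\qquad a\le N,$$

are independent and have probability at least $\beta^n$. One of them occurs with probability greater than $1/2$. The left side of (6.1) is therefore at least $n/4$.

From now on assume that $N(\delta)\le C\delta^{-2n}$. Put $\kappa=\eta/42$, $K=\kappa^{-2}$ and $m=n^2+1$.

*Step 1: a derivation of finite sets.* Let $H\subset T$ be finite. If $\Gamma(H)\le K$, put $H'=\emptyset$. Otherwise, for $x\in H$, let $\delta(x)>0$ be the least radius with $\Gamma(H\cap B(x,\delta(x)))>K$. Examine the points of $H$ in order of increasing $\delta(x)$, and keep $x$ if

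$$\rho(x,y)>10(\delta(x)+\delta(y))\tag{6.2}$$

for every point $y$ already kept. Let $H'$ be the set of points kept. Every $x\in H$ satisfies $\rho(x,H')\le20\delta(x)$. In both cases, therefore,

$$\Gamma(H\cap B(x,\varepsilon))\le K\qquad\text{if }x\in H\text{ and }20\varepsilon<\rho(x,H').\tag{6.3}$$

Define $H^{(0)}=H$ and $H^{(j+1)}=(H^{(j)})'$.

*Step 2: some finite $H$ has $H^{(m)}\ne\emptyset$.* Suppose not. Take increasing finite sets $H_\nu$ with dense union. Pass to a subsequence along which, for each $j\le m$, the sets $H_\nu^{(j)}$ either are all empty or converge in the Hausdorff distance. Call the limit $T^j$, with $T^j=\emptyset$ in the first case. These sets are closed, and $T=T^0\supset\dots\supset T^m=\emptyset$.

Let $j<m$, let $0<\varepsilon\le1$, and let $G$ be a finite subset of $\{t\in T^j:\rho(t,T^{j+1})\ge\varepsilon\}$. Approximate its points by those of a set $G_\nu\subset H_\nu^{(j)}$. For large $\nu$, every point of $G_\nu$ is at distance greater than $\varepsilon/2$ from $H_\nu^{(j+1)}$. Cover $G_\nu$ by at most $N(\varepsilon/40)$ balls of radius $\varepsilon/40$ centered in $G_\nu$. By (6.3) and Lemma 2.2(a),(b),

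$$\Gamma(G)^{1/2}\le2N(\varepsilon/40)(K^{1/2}+1)\le C\varepsilon^{-2n}.$$

So the sets $T_j=T^{m-j}$ satisfy (1.6), contrary to the hypothesis.

*Step 3: one process for each generation.* Fix $H$ with $H^{(m)}\neq\emptyset$. For $1\le j\le m$ and $x\in H^{(j)}$, let $\delta_j(x)$ be the radius attached to $x$ in the passage from $H^{(j-1)}$ to $H^{(j)}$. Put

$$G_j(x)=H^{(j-1)}\cap B(x,\delta_j(x)),\qquad B_j(x)=B(x,2\delta_j(x)),\qquad\phi_{j,x}=\phi_{x,2\delta_j(x)}.$$

Then $\Gamma(G_j(x))>K$. For fixed $j$, the balls $B(x,4\delta_j(x))$ are disjoint by (6.2).

Let $j\ge2$ and $y\in G_j(x)$. The set $G_j(x)$ contains a second point $y'$, and (6.2) gives $10\delta_{j-1}(y)<\rho(y,y')\le2\delta_j(x)$. Consequently

$$B_{j-1}(y)\subset B_j(x).\tag{6.4}$$

For $j\ge2$ and $x\in H^{(j)}$, Lemma 2.1(b) provides a simple $\kappa$-regular process $U_{j,x}$ with values in $[0,1]$ and with oscillation at least $1/2$ on $G_j(x)$. Take these processes independent and define

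$$V_j=\sum_{x\in H^{(j)}}\phi_{j,x}\,(U_{j,x}-U_{j,x}(x)),\qquad Y^{j}=V_j-\sum_{y\in H^{(j-1)}}\phi_{j-1,y}\,(V_j-V_j(y)).$$

By Lemma 2.4, $V_j$ is $6\kappa$-regular and $Y^j$ is $42\kappa$-regular. Moreover $|V_j|\le1$ and $\|V_j(t)\|_2\le\kappa$. The same bounds hold for $Y^j$, whose value at each point is a convex combination of two values of $V_j$. Finally, every path of $Y^j$ has these two properties:

(P1) it is constant on $B_{j-1}(y)$ for each $y\in H^{(j-1)}$;

(P2) its oscillation on $G_j(x)$ is at least $1/2$ for each $x\in H^{(j)}$.

Let $Y=Y^J$, where $J$ is uniform on $\{2,\dots,m\}$ and independent of the $Y^j$. Only (6.1) remains to be checked.

*Step 4: choice of the point.* With probability at least $1/2$, the indices $J_1,\dots,J_n$ of the $n$ copies are distinct. Condition on such indices and on the paths $Y_i$. We select nested sets one observation at a time, a device also used by Blanchard, Cohen and Kontorovich (2024).

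Start from a fixed $x_m\in H^{(m)}$. Given $x_j$ with $j\ge2$, choose $x_{j-1}\in G_j(x_j)$ so as to maximize $\varepsilon_iY_i$ if $j=J_i$ for some $i$, and by a fixed rule otherwise. Let $t=x_1$. By (6.4) and (P1),

$$\varepsilon_iY_i(t)=\max\{\varepsilon_iY_i(y):y\in G_{J_i}(x_{J_i})\}.$$

The point $x_{J_i}$ depends only on the signs of the copies with larger index, so it is independent of $\varepsilon_i$. The mean of the maximum over $\varepsilon_i$ is half the oscillation of $Y_i$ on $G_{J_i}(x_{J_i})$, which is at least $1/4$ by (P2). Summing over $i$ proves (6.1). □

**6.2. Theorem.** *Suppose that $T$ is not stratified.*

(a) *For every countable dense $D\subset T$ there is a $\rho$-class $\mathscr F=\{f_t:t\in D\}$ with $|f_t|\le1$ and $Pf_t=0$, such that $\mathbb E\|P_n-P\|_{\mathscr F}\ge1/16$ for all $n$.*

(b) *If $n^{1/2}\le b_n=o(n)$, there is a centered, sample continuous, $1$-regular process $Z$ with $|Z|\le1$ such that, for independent copies $Z_i$, the sequence $b_n^{-1}\|\sum_{i\le n}Z_i\|_\infty$ is not bounded in probability.*

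*Proof.* Take independent processes $Y^{(n)}$, $n\ge1$, from Proposition 6.1, with $\eta=2^{-n-5}$.

(a) Let $X(t)$, $t\in D$, be the a.s. convergent sum $\sum_nY^{(n)}(t)$ truncated at $\pm1$. This process is $1$-regular. Fix $n$ and consider $n$ independent copies of the construction. By continuity there is a point $t^*\in D$, depending only on the finitely valued data $(\varepsilon_i,Y^{(n)}_i)_{i\le n}$, at which $|\sum_i\varepsilon_iY_i^{(n)}|$ is within $n/32$ of its supremum. Since $t^*$ is independent of the other components,

$$\mathbb E|X_i(t^*)-Y_i^{(n)}(t^*)|\le\sum_{n'\ne n}\sup_t\|Y^{(n')}(t)\|_2\le1/32 .$$

Thus $\mathbb E\sup_D|\sum_{i\le n}\varepsilon_iX_i|\ge n/8-n/32-n/32=n/16$. Take $f_t=\varepsilon X(t)$, with $\varepsilon$ an independent sign.

(b) Choose $n_1<n_2<\cdots$ with $b_{n_\nu}\le4^{-\nu}n_\nu$. Let $Z=\sum_{\nu\ge1}2^{-\nu}\varepsilon^{(\nu)}Y^{(n_\nu)}$, with independent signs $\varepsilon^{(\nu)}$. The series converges uniformly. By Jensen's inequality and (6.1),

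$$\mathbb E\Big\|\sum_{i\le n_\nu}Z_i\Big\|_\infty\ge2^{-\nu}n_\nu/8\ge2^\nu b_{n_\nu}/8 .$$

The variance of this norm is at most $2n_\nu\le2b_{n_\nu}^2$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof. □

Combining Theorem 6.2 with Sections 4 and 5 gives the characterization.

**6.3. Corollary.** *For a compact metric space $(T,\rho)$ the following are equivalent:*

(i) *$T$ is stratified;*

(ii) *every $\rho$-class satisfying (1.1) belongs to $\mathrm{CLT}(P)$;*

(iii) *every $\rho$-class satisfying (1.2) belongs to $\mathrm{CLIL}(P)$;*

(iv) *every uniformly bounded $\rho$-class satisfies $\|P_n-P\|_{\mathscr F}\to0$ in probability;*

(v) *every centered, uniformly bounded, sample continuous, $1$-regular process satisfies the CLT in $C(T)$.*

### (b) Examples and Remarks

The local condition of AGOZ implies that a class can be covered by finitely many brackets of arbitrarily small $L_1(P)$-size. The next proposition shows that, as soon as more than one stratum is needed, Theorem 4.3 applies to classes which satisfy no such condition.

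**6.4. Proposition.** *If $\Gamma(T)=\infty$, there is a $\rho$-class with values in $[0,1]$ that cannot be covered by finitely many brackets of $L_1(P)$-size $1/8$.*

*Proof.* For $\nu\ge1$, Lemma 2.1(b) gives independent simple $2^{-\nu-5}$-regular processes $U_\nu$ with values in $[0,1]$ and oscillation at least $1/2$. Fix $t_0\in T$ and put $Y_\nu=|U_\nu-U_\nu(t_0)|$ and $f_t=\sup_\nu Y_\nu(t)$. This is a $\rho$-class with $Pf_t\le1/32$, and $\sup_DY_\nu\ge1/4$ for all $\nu$.

Partition $D$ into $N$ cells. Some cell $A$ satisfies $\Pr\{\sup_AY_\nu\ge1/4\}\ge1/N$ for infinitely many $\nu$. By the Borel–Cantelli lemma, $\sup_Af_t\ge1/4$ a.s. A bracket containing $\{f_t:t\in A\}$ therefore has size at least $1/4-1/32$. □

**6.5. Example.** *The Brownian distance.* Let $T\subset[0,1]$ be closed and let $\rho(s,t)=|s-t|^{1/2}$. Lemma 2.2(d) gives the Menshov–Rademacher bound

$$\Gamma(A)\le C(1+\ln\#A)^2.\tag{6.5}$$

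Conversely, suppose that every point of a closed interval $I$ of length $\lambda$ is within $\eta\le\lambda/4$ of a countable set $A\subset T$, in the usual distance. Then

$$\Gamma(A)\ge C^{-1}\lambda\ln^2(\lambda/4\eta).\tag{6.6}$$

Indeed, let $U$ be uniform on $I$ and put $Y(t)=\lambda^{1/2}\ln|t-U|$. Then

$$\mathbb E(Y(s)-Y(t))^2\le|s-t|\int_{\mathbb R}\ln^2\Big|\frac{x}{x-1}\Big|\,dx\le C|s-t|.$$

The set $A$ contains a point within $\eta$ of $U$ and a point at distance at least $\lambda/4$ from $U$. So (6.6) follows from Lemma 2.1(a).

In particular, every subinterval of $T=[0,1]$ has infinite cost. A stratified space always contains a ball of finite cost, away from the last $T_j$ different from $T$. Hence $[0,1]$ is not stratified, and the bound $\mathbb E(X(s)-X(t))^2\le|s-t|$ does not give the law of large numbers for uniformly bounded processes. By contrast, the same bound on first moments gives the CLT for uniformly bounded processes with paths in $D[0,1]$ (AGOZ, Example 4.8). For indicators the two bounds coincide, so the problem for functions is different from the problem for sets.

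**6.6. Example.** *Towers.* Keep the Brownian distance. Given positive integers $k_j$, $j\ge1$, let

$$T=\{0\}\cup\bigcup_{j\ge1}G(j,k_j),\qquad G(j,k)=\{2^{-j}(1+i2^{-k}):0\le i<2^k\}.$$

Put $\tau_0(j)=j$ and $\tau_{h+1}(j)=2^{\tau_h(j)}$. *Then $T$ is stratified if and only if, for some $h$, $k_j\le\tau_h(j)$ for all $j$.*

For sufficiency take $T_1=\{0\}$ and

$$T_{i+2}=\{0\}\cup\bigcup_jG(j,k_j\wedge\tau_i(j)),\qquad0\le i\le h.$$

At most $4\varepsilon^{-2}$ points of $T_2$ are at $\rho$-distance at least $\varepsilon$ from $0$. If a point of $T_{i+3}$ in the $j$-th block is at $\rho$-distance at least $\varepsilon$ from $T_{i+2}$, then $\varepsilon^2\le2^{-j-\tau_i(j)}$. Hence both $j$ and $\tau_{i+1}(j)$ are at most $\varepsilon^{-2}$. There are at most $\varepsilon^{-2}2^{\varepsilon^{-2}}$ such points, and (6.5) gives (1.6).

For necessity assume (1.6). Suppose that an open interval of length $\lambda\le1$ misses $T_i$. Let $I$ be its closed middle third and let $A=T_{i+1}\cap I$. By (1.6), $\Gamma(A)\le C\lambda^{-r/2}$. Put $\eta=\exp(-C_1\lambda^{-r-1})$, with $C_1$ large. By (6.6), some point of $I$ is farther than $\eta$ from $A$. So $I$ contains an open interval of length $\eta$ which misses $T_{i+1}$.

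Start from $(2^{-j},2^{1-j})$ and repeat this $m$ times. For large $x$ we have $\exp(C_1x^{r+1})\le2^{2^x}$. For large $j$ we thus find in the $j$-th block an interval of length at least $1/\tau_{2m+1}(j)$ that misses $T$. Therefore $k_j\le\tau_{2m}(j)$ for all large $j$. Raising the height takes care of the remaining $j$.

The same argument shows that the space with $k_j=\tau_h(j)$ is stratified but needs at least $h/2$ strata.

**6.7. Remark.** In Theorem 6.2(a) the distances can be kept arbitrarily close to prescribed ones. Suppose that a countable, uniformly bounded class has a compact, non-stratified closure $T$ in $L_2(P)$. Let $P'$ be the measure furnished by Theorem 6.2(a). Join the two classes on the disjoint union of their sample spaces, with measure $(1-\eta)P+\eta P'$. The new distances lie between $(1-\eta)^{1/2}\rho$ and $\rho$. The contribution of the observations from $P'$ is conditionally symmetric, so the expected uniform deviation is at least $\eta/16$ for every $n$.

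Exact equality of the distances cannot be required. The ellipsoid $T=\{t\in\ell_2:\sum j^4t_j^2\le1\}$ is not stratified, by Lemma 2.3. However, an isometric copy of it in $L_2(P)$ has the form $f_t=f_0+\sum t_jg_j$ with $g_j$ orthonormal, and its countable subclasses satisfy the CLT by the central limit theorem in Hilbert space.
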